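# How Far Does Short-Run Variation Reach? A Sharp Horizon Limit for Distributed-Lag Effects under Slow-Moving Violations of Common Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which long-run effects a panel can recover when only its short-run variation is credible. I study a linear distributed-lag model with unrestricted lag coefficients and well-conditioned, otherwise arbitrary, treatment paths. Common trends may fail at every horizon, subject to a spectral bound. In long panels, cumulative effects can be estimated consistently, uniformly over the model, if and only if the geometric mean of that bound is zero. Suppose the violations have bounded energy and no cycles shorter than $P>2$ periods, and the panel length grows faster than $\log n$, where $n$ is the sample size. The longest horizon that can be learned is then $\cot(\pi/P)\log n/(2\pi)$, to first order. Below it, I derive the exact minimax exponent and attain it with a regression of forecast-adjusted differences. Above it, no test can separate a monotone response of any fixed size from a vanishing one.

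## 1 Introduction

Panel studies often obtain one answer from short differences and another from long differences. The outcome may adjust gradually, in which case long comparisons are the informative ones. Alternatively, units may drift apart for reasons related to the policy, in which case long comparisons are the most contaminated. Unit-specific trends do not settle the matter, because they also absorb gradual responses (Wolfers, 2006; Meer and West, 2016).

Ishimaru (2021) makes this dilemma precise. He writes the two-way fixed effects (TWFE) coefficient as an average of $k$-period first-difference (FD) coefficients, each with its own common trends assumption. His minimum-wage application supports those assumptions only at short horizons. He also argues that an effect lasting $k$ periods cannot be learned without common trends over an equally long span. Credible variation would then say little about the effects that matter most for policy.

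This paper shows when short-run variation does reveal long-run effects, and how far it reaches. For units $i=1,\ldots,N$ and periods $t=0,\ldots,T$, consider

$$
Y_{it}=Y_{it}^{0}+\sum_{h=0}^{t-1}\gamma_h\,(D_{i,t-h}-D_{i0}),\tag{1}
$$

where $Y^0_{it}$ is the outcome had the treatment stayed at $D_{i0}$. The effect of a permanent unit increase after $H$ periods is $\theta_H=\gamma_0+\cdots+\gamma_H$. I leave the lag coefficients unrestricted and assume that treatment changes have a well-conditioned sample covariance matrix. The trend in $Y^0_{it}$ may depend on the whole treatment path, with a different shape in every unit.

In the leading case, these trend differences have bounded energy and contain no cycles shorter than $P$ periods. Let $n=NT$, and suppose $T/\log n\to\infty$. The main result is a sharp transition at

$$
H^{*}=\frac{\cot(\pi/P)}{2\pi}\,\log n .\tag{2}
$$

For any fixed $\epsilon>0$, effects at horizons $H\le(1-\epsilon)H^*$ can be estimated at a polynomial rate, whose optimal exponent I obtain in closed form. At horizons $H\ge(1+\epsilon)H^*$, no procedure is uniformly consistent, even if the response is known to be monotone and bounded. Every fixed horizon eventually comes within reach, but each additional period multiplies the required sample by a constant.

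Section 2 constructs the estimator. Section 3 shows that, for any spectral bound on the violations, minimax risk lies between two forecast error variances, up to explicit design constants. Section 4 uses this result to characterize consistency and to prove (2), in a version that also permits small violations at short cycles. It then treats present values, known lag lengths, and unknown $P$. Section 5 evaluates the formulas for a state–year panel.

This paper contributes to work on departures from common trends. Manski and Pepper (2018) and Rambachan and Roth (2023) bound such departures and study the resulting identified sets for a given number of periods. Mora and Reggio (2019) and Anteneh (2026) obtain point identification from parallelism in higher-order differences. I characterize when a nonparametric bound permits consistency, the optimal rate, and the horizon at which learning stops. Frequency-specific variation is used by Engle (1974), Sims (1974), Baker, Benjamin and Stanger (1999), and Guan et al. (2023). The difficulty here is that unrestricted dynamics make the effect itself vary across frequencies. Sims (1972) explains why unrestricted lag sums are hard to estimate even with exogenous regressors. Ghanem, Pretis and Schuurman (2026) show that long-difference and fixed effects coefficients both mix short- and long-run responses.

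The tools are classical. Theorem 1 follows the linear minimax reasoning of Donoho (1994) and Armstrong and Kolesár (2018), and Theorem 2 applies the Szegő–Kolmogorov criterion. Power-law error bounds for analytic continuation are reviewed by Trefethen (2020). Logarithmic ranges for stable extrapolation appear in Landau (1986) and Batenkov, Demanet and Mhaskar (2019). The constant in (2) is a delay computed from the gain–phase relation of Bode (1945). To my knowledge, the matching statistical bounds for dynamic treatment effects, including the threshold and the exponent below it, are new.

## 2 Numerical Properties

This section defines the estimator without any causal assumption. The panel is balanced. For a function $\phi$ on the unit circle $z=e^{\mathrm i\omega}$, write $\langle\phi\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}\phi\,d\omega$. I identify a real sequence $\{v_h\}$ with the function $v(z)=\sum_hv_hz^h$. The $T\times T$ matrix with $(t,r)$ entry $v_{t-r}$ is denoted $\Omega(v)$.

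### 2.1 Lead and Lag Coefficients

Let $x_i,y_i\in\mathbb R^T$ collect the changes $x_{it}=D_{it}-D_{i,t-1}$ and $y_{it}=Y_{it}-Y_{i,t-1}$. Let $C_i$ contain a constant and any unit-level covariates, and let $\tilde x_i$ be the residual from regressing $x_i$ on $C_i$. Following Chamberlain (1982), define

$$
\hat\Sigma=\frac1N\sum_i\tilde x_i\tilde x_i',\qquad
\hat\Pi=\Big(\frac1N\sum_iy_i\tilde x_i'\Big)\hat\Sigma^{-1}.
$$

The entry $\hat\Pi_{r+h,r}$ relates the treatment change at date $r$ to the outcome change $h$ periods later. I call it a lag coefficient if $h\ge0$ and a lead coefficient if $h<0$.

Let $\iota_{tk}\in\mathbb R^T$ indicate dates $t+1,\ldots,t+k$. The $k$-period FD coefficient, with period-specific coefficients on $C_i$, is

$$
\hat\beta_{\mathrm{FD},k}=\frac{\sum_{t=0}^{T-k}\iota_{tk}'\hat\Pi\hat\Sigma\iota_{tk}}{\sum_{t=0}^{T-k}\iota_{tk}'\hat\Sigma\iota_{tk}}.\tag{3}
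$$

The TWFE coefficient is a convex combination of these, with weights determined by the regressors (Ishimaru, 2021, Theorem 2). When $\hat\Sigma$ is proportional to the identity, all of these estimators add leads to lags. The estimator below instead uses the leads to predict the bias in the lags.

### 2.2 Forecast-Adjusted Differences

Consider a target $\theta=\sum_{h=0}^Hb_h\gamma_h$ with $b\neq0$. Let $F$ be an even function, bounded and bounded away from zero. Define

$$
V_J(F)=\min_{w_{-J},\ldots,w_{-1}}\big\langle F|w|^2\big\rangle,
\qquad w(z)=\sum_{h=-J}^{-1}w_hz^h+\sum_{h=0}^Hb_hz^h.\tag{4}
$$

Suppose a stationary process $Z_t$ has autocovariances $\langle Fz^h\rangle$. Then $V_J(F)$ is the error variance of the best linear forecast of $\sum_{h=0}^Hb_hZ_h$ from $Z_{-J},\ldots,Z_{-1}$. With $w$ solving (4) and $J+H<T$, set

$$
\hat\theta=\frac{1}{T-J-H}\sum_{r=J+1}^{T-H}\ \sum_{h=-J}^{H}w_h\hat\Pi_{r+h,r}.\tag{5}
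$$

For $\theta_H$, the calculation starts from the long difference $Y_{i,r+H}-Y_{i,r-1}$ and subtracts its forecast from earlier outcome changes. It regresses the remainder on $(x_i,C_i)$, and averages the coefficient on $x_{ir}$ over dates $r$. The forecast coefficients come from $F$ and are not fitted to the outcomes.

I use two results from prediction theory (Doob, 1953, Chapter XII). First, define

$$
G(\zeta)=\exp\Big\{\tfrac12\Big\langle\frac{z+\zeta}{z-\zeta}\log F\Big\rangle\Big\}=\sum_{j\ge0}g_j\zeta^j,\qquad|\zeta|<1.
$$

Then $|G|^2=F$ almost everywhere on the circle, $g_0^2=\exp\langle\log F\rangle$, and $V_J(F)$ decreases to

$$
V_\infty(F)=\sum_{j=0}^H\Big(\sum_{h=j}^Hb_hg_{h-j}\Big)^2.\tag{6}
$$

Second, a stationary process with spectral density $f\ge0$ is perfectly linearly predictable from its past if and only if $\langle\log f\rangle=-\infty$.

## 3 Violations of Common Trends

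### 3.1 Setup and Assumptions

All probability statements are conditional on the treatment paths and covariates. Let $u_i\in\mathbb R^T$ collect the changes $Y^0_{it}-Y^0_{i,t-1}$.

**Assumption PO** (Potential Outcomes, Distributed Lag). *Equation (1) holds for some real $\gamma_0,\gamma_1,\ldots$. Hence $y_i=\Omega(\gamma)x_i+u_i$, with $\gamma_h=0$ for $h<0$.*

Assumption PO imposes linearity and excludes anticipation. It does not restrict the sign, smoothness, or duration of the response. Treatment changes before period 0 can be included in $C_i$.

**Assumption V** (Variation). *The eigenvalues of $\hat\Sigma$ lie in $[\underline\kappa,\overline\kappa]$, where $\underline\kappa>0$.*

Assumption V requires $N>T$. The treatment may be discrete or continuous, need not be stationary, and may change for every unit in every period.

**Assumption BV** (Bounded Violation). *The vectors $u_i$ are independent across units, $\mathrm{Var}(u_i)\preceq\sigma^2I$ with $\sigma>0$, and $E[u_i]=\Lambda C_i+s_i$. The matrix $\Lambda$ is unrestricted, and*

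$$
\frac1{NT}\sum_{i=1}^Ns_i'\,\Omega(f)^{-1}s_i\le1\tag{7}
$$

*for a given bounded, even function $f\ge0$ with $\langle f\rangle>0$.*

Strict exogeneity is the case $s_i=0$. Otherwise, $s_i$ is unit $i$'s departure from common trends, and $f$ states how much departure is tolerated at each frequency. A sufficient condition for (7) is

$$
\frac1N\sum_is_is_i'\preceq\Omega(f).\tag{8}
$$

Under (8), no linear combination of the departures is more dispersed than it would be for a stationary process with spectrum $f$. No factor structure is imposed.

The *band case* sets $f=M^2\,\mathbb 1\{|\omega|\le\omega_0\}$, where $\omega_0=2\pi/P$, $P>2$, and $M>0$. Here (7) holds whenever each $s_i$ is a stretch of a sequence with no cycles shorter than $P$, and the sums of squares of these sequences average at most $M^2T$. Common trends can then fail at every difference length, including one.

### 3.2 Estimation Error and Forecast Error

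Call a specification of the lag coefficients and the law of $Y^0$ a *structure*, and call it admissible if it satisfies Assumptions PO and BV. Define

$$
R(\theta)=\inf_{\check\theta}\ \sup\ E\big[(\check\theta-\theta)^2\big],
$$

where the supremum is over admissible structures and the infimum is over all estimators, linear or not. From here on,

$$
F=f+\sigma^2/n .
$$

**Theorem 1.** *Under Assumptions PO, V, and BV, for any target $\theta=\sum_{h=0}^Hb_h\gamma_h$ and any $0\le J<T-H$,*

$$
\frac{V_{T-1}(F)}{7\,\overline\kappa}\ \le\ R(\theta)\ \le\ \sup E\big[(\hat\theta-\theta)^2\big]\ \le\ \frac{T}{T-J-H}\cdot\frac{V_J(F)}{\underline\kappa}.
$$

Theorem 1 holds in finite samples. Lead coefficients contain confounding but no treatment effect, so they can be used to forecast the confounding in the lags. The upper bound is the error of that forecast. The lower bound shows that the unpredictable part can always be relabeled as a treatment effect.

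#### Remarks

Assumption BV is not nested with the horizon-specific assumptions of Ishimaru (2021). Under those assumptions alone, his pessimistic conclusion holds in some designs. Suppose treatment changes are independent over time and independent of $u_i$. Raise $\gamma_k$ by one and replace $u_{it}$ with $u_{it}-x_{i,t-k}$ for $t>k$. The data are unchanged. Within every window of at most $k$ periods, the new shocks remain independent of the treatment changes. Thus common trends at horizons up to $k$ do not identify $\theta_k$ in this design. The positive results below come from trusting short *cycles*, which restricts how confounding evolves from one window to the next.

Theorem 1 also covers effects that vary with the date of the treatment change. If $\Omega(\gamma)$ is replaced by any lower-triangular matrix $\Gamma$, the proof of the upper bound is unchanged. The target becomes the simple average of $\sum_hb_h\Gamma_{r+h,r}$ over the dates in (5). The lower bound persists because the model is larger.

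## 4 Learning Long-Run Effects

This section considers *long panels*: sequences with $n\to\infty$ and $T/\log n\to\infty$, holding $\sigma$, $\underline\kappa$, and $\overline\kappa$ fixed. Unless stated otherwise, $H\le T/3$ and $J=\lfloor T/3\rfloor$.

### 4.1 Consistency

**Theorem 2.** *Suppose Assumptions PO, V, and BV hold in long panels, with $f$ fixed.*

*(a) If $\langle\log f\rangle>-\infty$, then $R(\theta_H)\ge\exp\langle\log f\rangle/(7\overline\kappa)$ for every $H$ and $n$.*

*(b) If $\langle\log f\rangle=-\infty$, then $R(\theta_H)\to0$ for every fixed $H$. Moreover, there is a sequence $H_n\to\infty$ such that $\hat\theta_{H_n}$ is consistent for $\sum_{h\ge0}\gamma_h$, for every fixed lag sequence whose sum converges.*

The deciding quantity is the geometric mean of $f$. One uncontaminated band of frequencies, however narrow, makes it zero. The long-run effect can then be recovered even when frequency zero is confounded.

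For intuition, take $H=0$ and $w(z)=(1-z^{-1})^J$, which differences the outcome $J$ more times. This leaves the impact effect intact. In the band case, it multiplies each cycle of the confounder by at most $\{2\sin(\pi/P)\}^J$, which tends to zero if $P>6$. It also amplifies noise. The next result resolves this trade-off optimally, for every $P>2$ and for growing horizons.

### 4.2 The Horizon Limit

I now allow $f$ to depend on $n$.

**Assumption SM** (Slow-Moving Violation). *For a constant $K_0$,*

$$
K_0^{-1}n^{-\chi(\omega)}\le F(\omega)\le K_0\,n^{-\chi(\omega)}.
$$

*The fixed function $\chi:[-\pi,\pi]\to[0,1]$ is even, nondecreasing in $|\omega|$, and zero near $\omega=0$, with $\langle\chi\rangle>0$.*

The function $\chi$ measures the credibility of each frequency. Where $\chi=0$, confounding does not shrink with the sample. Where $\chi=1$, it is at most of the order of sampling error. The band case has $\chi=\mathbb 1\{|\omega|>\omega_0\}$, and intermediate values allow confounding to dominate sampling error everywhere. Define

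$$
a^*=\Big\langle\frac{\chi}{|1-z|^2}\Big\rangle,\qquad
\psi(\rho)=\Big\langle\frac{1-\rho^2}{|1-\rho z|^2}\,\chi\Big\rangle,\qquad
\mathcal E(a)=\sup_{0<\rho<1}\{\psi(\rho)+2a\log\rho\}.
$$

**Theorem 3.** *Suppose Assumptions PO, V, BV, and SM hold in long panels.*

*(a) If $H/\log n\to a\in[0,a^*)$, then $\mathcal E(a)>0$ and*

$$
R(\theta_H)=n^{-\mathcal E(a)+o(1)}.
$$

*(b) Suppose $\liminf H/\log n>a^*$, and fix any $\beta>0$. There are two sequences of admissible structures, with Gaussian errors and nonnegative lag coefficients, whose data distributions have total variation distance tending to zero. In the first, $s_i=0$ and $\sum_h\gamma_h\to0$. In the second, $\theta_H\to\beta$ and $\sum_h\gamma_h\to\beta$. If $\beta^2\le1/(K_0\overline\kappa)$, both also satisfy (8).*

*(c) Fix a discount factor $\rho\in(0,1)$. If $H/\log n\to\infty$, then*

$$
R\Big(\sum_{h=0}^H\rho^h\gamma_h\Big)=n^{-\psi(\rho)+o(1)}.
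$$

*Estimator (5) attains the rates in (a) and (c).*

Parts (a) and (b) locate the horizon limit at $H^*=a^*\log n$. To imitate a treatment effect, a confounder must be nearly flat before the treatment changes and must rise afterward. A slow-moving sequence cannot make that turn quickly. The more precisely the data confirm that it was flat, the longer it needs, and $H^*$ is the shortest possible delay.

Part (b) shows that familiar shape restrictions do not remove the limit. Its two responses are monotone and bounded, and one of the structures is strictly exogenous. Part (c) shows that present values remain estimable at a polynomial rate for every fixed discount factor.

**Corollary 1.** *In the band case of Theorem 3, let $c=\cot(\pi/P)$. Then $a^*=c/(2\pi)$, $\mathcal E(0)=1-2/P$, and*

$$
\psi(\rho)=\frac2\pi\arctan\Big(c\,\frac{1-\rho}{1+\rho}\Big).
$$

*For $0<a<a^*$,*

$$
\mathcal E(a)=\frac2\pi\arctan(cu)-4a\operatorname{artanh}u,\qquad u=\sqrt{\frac{a^*-a}{a^*+ac^2}}.
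$$

*If $H$ is fixed and $T\ge(\log n)^3$, then $R(\theta_H)$ is of exact order $n^{-(1-2/P)}(\log n)^{2H}$.*

At a fixed horizon, the exponent is the share of frequencies that are uncontaminated.

### 4.3 Known Lag Length

Applied work often assumes that the response is complete after $L$ periods. The coefficients beyond lag $L$ then also reveal the confounder, which can be interpolated from both sides. Let $R_L$ be the minimax risk for the long-run effect $\theta_L$ under the additional restriction that $\gamma_h=0$ for $h>L$.

**Theorem 4.** *Suppose Assumptions PO, V, and BV hold in long panels in the band case, with $L\le T/4$. Define $\xi>0$ by $\cosh\xi=1/\cos(\pi/P)$.*

*(a) If $L$ is fixed, $R_L$ is of exact order $1/n$.*

*(b) If $L/\log n\to a<1/(2\xi)$, then $R_L=n^{-(1-2a\xi)+o(1)}$.*

*(c) If $L\ge L^*\equiv\log n/(2\xi)$, then $\liminf R_L>0$.*

A fixed lag length restores the parametric rate, but the risk grows exponentially in $L$ until $L$ reaches $L^*$. As $P\to\infty$, the ratio $L^*/H^*$ tends to $\pi$. Knowing when the response ends therefore extends the reach of the panel only by a constant factor.

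### 4.4 Choosing the Band from Lead Diagnostics

The researcher may not know $P$, $M$, or $\sigma$. Consider the cutoffs $\omega_j=\pi j/\lceil\log n\rceil$ for $1\le j<\lceil\log n\rceil$. Let $\hat\theta^{(j)}$ be estimator (5) of $\theta_H$, computed from

$$
F^{(j)}=\mathbb 1\{|\omega|\le\omega_j\}+1/n,
$$

and put $r_j^2=V_J(F^{(j)})$. Select the smallest index $\hat\jmath$ such that

$$
|\hat\theta^{(\hat\jmath)}-\hat\theta^{(j)}|\le(r_{\hat\jmath}+r_j)\log n\qquad\text{for all }j>\hat\jmath .
$$

All these estimators weight the lags identically, so each comparison involves only lead coefficients. Dynamic treatment effects cannot trigger a rejection.

**Theorem 5.** *Suppose Assumptions PO, V, and BV hold in long panels in the band case, and $H/\log n\to a<a^*$. For every $\epsilon>0$,*

$$
\sup\ \Pr\Big(\big|\hat\theta^{(\hat\jmath)}-\theta_H\big|^2>n^{-\mathcal E(a)+\epsilon}\Big)\to0,
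$$

*where the supremum is over admissible structures.*

The selected estimator attains, in probability, the exponent available to a researcher who knows the band.

### 4.5 Discussion: What Do TWFE and FD Regressions Miss?

Choosing a shorter difference does not deliver the same protection, even when effects are static.

**Proposition 1.** *Under Assumptions PO, V, and BV, there is an admissible structure with $\gamma=0$ such that, for all $k=1,\ldots,T$,*

$$
E\big[\hat\beta_{\mathrm{FD},k}\big]\ge\frac{1}{\overline\kappa}\sqrt{\frac{\underline\kappa}{\langle f\rangle}}\ \Big\langle f\,\frac{|1+z+\cdots+z^{k-1}|^2}{k}\Big\rangle .
$$

*In the band case, the biases of all FD coefficients and of the TWFE coefficient under this structure are bounded away from zero, uniformly in $k$ and $n$.*

The last factor is a weighted arithmetic mean of $f$. It stays positive when only some frequencies are clean. By (6), the optimal risk is instead governed by averages of $\log f$, which a single clean band can drive to minus infinity.

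These gains have limits. If $f$ is bounded away from zero, Theorem 2(a) rules out uniform consistency. This is the relevant case when policy may react to one-period outcome shocks, since such feedback can contaminate all frequencies. Theorem 1 then still supplies error bounds. The results also need linear effects, and they do not allow unit-level effects to be selected on the treatment path. Finally, Theorem 3 does not decide consistency when $H/H^*\to1$.

## 5 Numerical Illustration

The minimum-wage panel in Ishimaru (2021) has 51 jurisdictions and 40 annual changes, so $n=2040$. Table 1 evaluates the band-case formulas at this sample size. These are first-order asymptotic quantities that ignore $M$, $\sigma$, and the design constants. They are not estimates from the data.

**Table 1: Horizon Limits at $n=2040$**

| Shortest confounded cycle $P$ (years) | Exponent $1-2/P$ | $H^*$ | $L^*$ | Sample multiplier per extra year |
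|---|---|---|---|---|
| 4 | 0.50 | 1.2 | 4.3 | 535 |
| 6 | 0.67 | 2.1 | 6.9 | 38 |
| 10 | 0.80 | 3.7 | 11.9 | 7.7 |
| 20 | 0.90 | 7.7 | 24.2 | 2.7 |

*Note:* The last column is $e^{1/a^*}$, the factor by which $n$ must grow to raise $H^*$ by one.

If confounding is limited to cycles of twenty years or more, the formula gives a reach of about eight years. If regional business cycles as short as six years also confound the comparison, it gives about two. The speed of the confounder thus matters far more than the size of the sample.

## 6 Conclusion

In a linear distributed-lag panel, long-run effects can be learned even though common trends fail at every horizon. Under a spectral bound on the violations, this is possible exactly when the bound makes them predictable from their past. For slow-moving violations, the learnable horizon is a constant times $\log n$, and a regression of forecast-adjusted differences attains both that constant and the optimal rate below it. Whether a comparable limit holds for nonlinear responses with selection on gains remains open.

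## Appendix A: Proofs of Results

Throughout, $\lambda=\log n$, and $K$ denotes constants that do not depend on $n$. For $p\in\mathbb R^T$ and even $\phi\ge0$, I use the identity $p'\Omega(\phi)p=\langle\phi|p|^2\rangle$. By (4), $V_J(F)$ is increasing and homogeneous of degree one in $F$. Three lemmas are used repeatedly.

**Lemma A1.** *Let $w$ be supported on $[-J,H']$, with $q=T-J-H'\ge1$. Let $\hat\theta(w)$ be (5) with $H'$ in place of $H$. Under Assumptions PO, V, and BV,*

$$
E\Big[\Big(\hat\theta(w)-\sum_{h\ge0}w_h\gamma_h\Big)^2\Big]\le\frac{T}{q\underline\kappa}\langle F|w|^2\rangle .
$$

*Proof.* Define the matrix $A$ by $A_{tr}=w_{t-r}/q$ for $J<r\le T-H'$, with all other columns zero. Then $\hat\theta(w)=\operatorname{tr}(A'\hat\Pi)$. Put $\varepsilon_i=u_i-E[u_i]$ and $p_i=A\hat\Sigma^{-1}\tilde x_i$. Since $\sum_iC_i\tilde x_i'=0$ and $N^{-1}\sum_ix_i\tilde x_i'=\hat\Sigma$,

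$$
\hat\theta(w)-\sum_{h\ge0}w_h\gamma_h=\frac1N\sum_ip_i'(s_i+\varepsilon_i).
$$

Each of the $q$ nonzero columns of $A$ is a complete shift of $w/q$. Hence, for even $\phi\ge0$,

$$
\frac1N\sum_ip_i'\Omega(\phi)p_i=\operatorname{tr}\big(A'\Omega(\phi)A\hat\Sigma^{-1}\big)\le\frac{\langle\phi|w|^2\rangle}{q\underline\kappa}.
$$

Take $\phi=f$. The Cauchy–Schwarz inequality and (7) bound the squared bias by $T\langle f|w|^2\rangle/(q\underline\kappa)$. Taking $\phi=1$ bounds the variance by $\sigma^2\langle|w|^2\rangle/(Nq\underline\kappa)$. Add the two bounds and use $n=NT$. $\square$

**Lemma A2.** *Suppose Assumption V holds. Let $v$ be real and square summable, with $v_h=0$ for $-T<h<0$. Put $I(v)=\langle|v|^2/F\rangle$.*

*(i) Suppose $\overline\kappa I(v)\le1$. For any $\gamma$, there is an admissible structure with lag coefficients $\gamma_h+v_h$ under which $Y_{i0}=0$ and $y_i\sim\mathcal N(\Omega(\gamma)x_i+\mu_i,\sigma^2I)$. The vectors $\mu_i$ and $s_i$ are linear in $v$, and $\sum_i|\mu_i|^2\le\sigma^2\overline\kappa I(v)$.*

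*(ii) If $v\ne0$, then $R(\theta)\ge\big(\sum_{h=0}^Hb_hv_h\big)^2/\{7\overline\kappa I(v)\}$. This bound uses only structures whose lag coefficients are proportional to $v$.*

*Proof.* Let $v^f=vf/F$, which has real Fourier coefficients. Take independent $\mathcal N(0,\sigma^2I)$ errors, and set

$$
s_i=-\Omega(v^f)\tilde x_i,\qquad \Lambda C_i=-\Omega(v)(x_i-\tilde x_i).
$$

The second choice is possible because $x_i-\tilde x_i$ is linear in $C_i$. The matrix $\Omega(v)$ is lower triangular, so $\mu_i=\Omega(v-v^f)\tilde x_i$. Since $v-v^f=v\sigma^2/(nF)$ and $\sigma^2/n\le F$,

$$
\sum_i|\mu_i|^2\le NT\,\overline\kappa\,\langle|v-v^f|^2\rangle\le\sigma^2\overline\kappa I(v).
$$

Let $d$ be any column of $\Omega(v^f)$. For $p\in\mathbb R^T$, Parseval's identity and the Cauchy–Schwarz inequality give

$$
(p'd)^2\le\langle f|p|^2\rangle\,\langle|v|^2f/F^2\rangle\le p'\Omega(f)p\cdot I(v).
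$$

Choosing $p=\Omega(f)^{-1}d$ yields $d'\Omega(f)^{-1}d\le I(v)$. The left side of (7) equals $T^{-1}\operatorname{tr}\{\Omega(v^f)'\Omega(f)^{-1}\Omega(v^f)\hat\Sigma\}$, and is therefore at most $\overline\kappa I(v)$. This proves (i).

For (ii), apply (i) with $\gamma=0$ to $\pm v/\sqrt{\overline\kappa I(v)}$. The two Gaussian means are at most $2\sigma$ apart. Every test between them therefore errs, under at least one, with probability at least $\Pr(\mathcal N(0,1)>1)>1/7$. The two targets are $\pm\sum_hb_hv_h/\sqrt{\overline\kappa I(v)}$. Applying this to the sign of an estimator gives the bound. $\square$

For the third lemma, write $\chi(\omega)=\bar\chi(\sin^2(\omega/2))$, with $\bar\chi=0$ on negative arguments. Define

$$
\eta=\sqrt{\lambda/(2J)},\qquad\chi_\eta(\omega)=\bar\chi\big(\sin^2(\omega/2)-2\eta\big).
$$

The function $\chi_\eta$ is even and nondecreasing in $|\omega|$. In long panels $\eta\to0$, so $\chi_\eta\to\chi$ almost everywhere.

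**Lemma A3.** *Let $\chi$ be as in Assumption SM, $n\ge2$, and $J\ge1$. There is an even trigonometric polynomial $Q$ of degree at most $J$ with $\frac12n^{\chi_\eta}\le Q\le2n^{\chi}$. Consequently, for every target,*

$$
V_J(n^{-\chi})\le4V_\infty(n^{-\chi_\eta}).
$$

*Proof.* Let $B$ be binomial with $J$ trials and success probability $\sin^2(\omega/2)$. Put $Q(\omega)=E[n^{\bar\chi(B/J-\eta)}]$, a polynomial of degree at most $J$ in $\cos\omega$. By Hoeffding's inequality, $B/J$ exceeds its mean by more than $\eta$ with probability at most $1/n$. The same holds for deviations below the mean. Hence $Q\le n^\chi+1$ and $Q\ge(1-1/n)n^{\chi_\eta}$.

By the Fejér–Riesz factorization, $1/Q$ is the spectrum of a stable autoregression of order at most $J$. Its optimal forecasts use only the last $J$ observations. Thus

$$
V_J(n^{-\chi})\le2V_J(1/Q)=2V_\infty(1/Q)\le4V_\infty(n^{-\chi_\eta}).\qquad\square
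$$

**Proof of Theorem 1:** The upper bound is Lemma A1. For the lower bound, let $w$ solve (4) with $J=T-1$, and put $v=Fw$. The first-order conditions state that $v_h=0$ for $-T<h<0$. Therefore

$$
\sum_{h=0}^Hb_hv_h=\sum_hw_hv_h=\langle F|w|^2\rangle=V_{T-1}(F).
$$

Also $I(v)=V_{T-1}(F)$. Lemma A2(ii) completes the proof. $\square$

**Proof of Theorem 2:** For (a), the term $j=H$ in (6) gives $V_{T-1}(F)\ge g_0^2\ge\exp\langle\log f\rangle$. Apply Theorem 1.

For (b), a process with spectrum $f$ is perfectly predictable. Given $H$ and $\epsilon>0$, some finite $w$ of the form in (4) therefore has $\langle f|w|^2\rangle<\epsilon$. For large $n$, this $w$ is feasible and $\langle F|w|^2\rangle<2\epsilon$. By Theorem 1, the maximal risk of $\hat\theta_H$ tends to zero for each $H$. A diagonal argument gives $H_n\to\infty$ along which it still does. Finally, $\theta_{H_n}\to\sum_h\gamma_h$. $\square$

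**Proof of Theorem 3:** Theorem 1, Assumption SM, and Lemma A3 imply

$$
K^{-1}V_\infty(n^{-\chi})\le R(\theta)\le\sup E[(\hat\theta-\theta)^2]\le K\,V_\infty(n^{-\chi_\eta}).\tag{A.1}
$$

For the spectrum $n^{-\chi}$, the function $G$ in (6) is

$$
G=e^{\lambda\Phi},\qquad\Phi(\zeta)=-\frac12\Big\langle\frac{z+\zeta}{z-\zeta}\,\chi\Big\rangle.\tag{A.2}
$$

For the target $\theta_H$, equation (6) becomes $V_\infty=\sum_{j\le H}c_j^2$, where $c_j=g_0+\cdots+g_j$.

*Step 1: The exponent.* Almost everywhere, $\chi(\omega)=\int\mathbb 1\{|\omega|>\phi\}\,\nu(d\phi)$ for a nonzero finite measure $\nu$ on $(0,\pi)$, supported away from zero. Put

$$
\rho=e^{-\tau/2},\qquad u=\frac{1-\rho}{1+\rho}=\tanh(\tau/4),\qquad\Psi(\tau)=\psi(\rho).
$$

Integrating the two kernels that define $\psi$ and $a^*$ over $\{|\omega|>\phi\}$ gives

$$
\Psi(\tau)=\int\frac2\pi\arctan\{u\cot(\phi/2)\}\,\nu(d\phi),\qquad a^*=\int\frac{\cot(\phi/2)}{2\pi}\,\nu(d\phi).\tag{A.3}
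$$

Differentiating,

$$
\Psi'(\tau)=\int\frac{\cot(\phi/2)}{2\pi}\cdot\frac{1-u^2}{1+u^2\cot^2(\phi/2)}\,\nu(d\phi).\tag{A.4}
$$

Thus $\Psi$ rises from $0$ to $\langle\chi\rangle$ on $(0,\infty)$, while $\Psi'$ falls strictly and continuously from $a^*$ to $0$. Since $\mathcal E(a)=\sup_{\tau>0}\{\Psi(\tau)-a\tau\}$, we have $\mathcal E(0)=\langle\chi\rangle$. On $(0,a^*)$, the function $\mathcal E$ is positive and continuous, and the supremum is attained where $\Psi'(\tau)=a$.

*Step 2: A generating function.* Since $\sum_jc_j\zeta^j=G(\zeta)/(1-\zeta)$,

$$
S(\tau)\equiv\sum_{j\ge0}c_j^2e^{-\tau j}=\Big\langle\frac{|G(\rho z)|^2}{|1-\rho z|^2}\Big\rangle.
$$

The function $-2\operatorname{Re}\Phi(\rho e^{\mathrm i\omega})$ is the Poisson integral of $\chi$. It is continuous in $\omega$ and equals $\psi(\rho)$ at $\omega=0$. That value is its minimum. Indeed, the Poisson kernel is symmetric and decreasing, so its mass on each arc $[-\phi,\phi]$ is largest when it is centered at zero. Since $\langle|1-\rho z|^{-2}\rangle=(1-\rho^2)^{-1}$, it follows that for each fixed $\tau>0$,

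$$
S(\tau)\le\frac{n^{-\Psi(\tau)}}{1-\rho^2},\qquad S(\tau)=n^{-\Psi(\tau)+o(1)}.\tag{A.5}
$$

The lower bound in the second statement comes from restricting the integral to a small neighborhood of $\omega=0$.

*Step 3: Upper bound in (a).* Apply the inequality in (A.5) to $\chi_\eta$, and let $\psi_\eta$ be the corresponding version of $\psi$. This gives

$$
V_\infty(n^{-\chi_\eta})\le\frac{\rho^{-2H}\,n^{-\psi_\eta(\rho)}}{1-\rho^2}.\tag{A.6}
$$

For fixed $\rho$, dominated convergence gives $\psi_\eta(\rho)\to\psi(\rho)$. The right side is therefore $n^{-\psi(\rho)-2a\log\rho+o(1)}$. Optimize over $\rho$ and use (A.1).

*Step 4: Lower bound in (a).* If $a=0$, use $c_0^2=n^{-\langle\chi\rangle}$. Otherwise I use exponential tilting. Fix $a'\in(0,a)$ and $\delta\in(0,a-a')$, and choose $\tau$ with $\Psi'(\tau)=a'$. For $0<t<\tau$,

$$
\sum_{j>(a'+\delta)\lambda}c_j^2e^{-\tau j}\le n^{-t(a'+\delta)}S(\tau-t),\qquad
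\sum_{j<(a'-\delta)\lambda}c_j^2e^{-\tau j}\le n^{t(a'-\delta)}S(\tau+t).
$$

For small fixed $t$, both $\Psi(\tau-t)+t(a'+\delta)$ and $\Psi(\tau+t)-t(a'-\delta)$ exceed $\Psi(\tau)$. By (A.5), both tails are $o(S(\tau))$. For large $n$, the remaining indices are at most $H$, so

$$
\sum_{j\le H}c_j^2\ge\tfrac12\,n^{\tau(a'-\delta)}S(\tau)=n^{-\mathcal E(a')-\tau\delta+o(1)}.
$$

Let $\delta\downarrow0$ and then $a'\uparrow a$, and use (A.1).

*Step 5: Part (c).* Since $|G|\le1$, all $|g_j|\le1$. With $b_h=\rho^h$, the inner sum in (6) differs from $\rho^jG(\rho)$ by at most $\rho^{H+1}/(1-\rho)$. Hence

$$
\sqrt{V_\infty(n^{-\chi})}=n^{-\psi(\rho)/2}\Big(\sum_{j\le H}\rho^{2j}\Big)^{1/2}+O\big(\sqrt{H}\,\rho^H\big).
$$

The remainder is smaller than every power of $1/n$. The same calculation applies to $\chi_\eta$, so (A.1) proves (c).

*Step 6: A response that a slow confounder can imitate.* For (b), convolve $\chi(\min\{|\omega|+\delta,\pi\})$ on the circle with a smooth, even probability density supported on $[-\delta,\delta]$. Call the result $\tilde\chi$. It is smooth and even, satisfies $\tilde\chi\ge\chi$, and vanishes near zero for small $\delta$. As $\delta\downarrow0$, the number $\tilde a=\langle\tilde\chi/|1-z|^2\rangle$ tends to $a^*$. Fix $\delta>0$ and $\epsilon>0$ such that $\tilde a+2\epsilon<\liminf H/\lambda$.

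Define $\tilde\Phi$ from $\tilde\chi$ as in (A.2). It has real Taylor coefficients and is smooth on the closed disk. Its boundary function $\varphi(\omega)=\tilde\Phi(e^{\mathrm i\omega})$ has real part $-\tilde\chi/2$ and an odd imaginary part. Because $\tilde\chi$ vanishes near $z=1$, differentiation under the integral gives

$$
\tilde\Phi'(1)=-\Big\langle\frac{z\tilde\chi}{(z-1)^2}\Big\rangle=\tilde a.
$$

Consequently, on $[-\pi,\pi]$,

$$
|\varphi(\omega)-\mathrm i\tilde a\omega|\le K|\omega|^3,\qquad|\varphi'(\omega)-\mathrm i\tilde a|\le K\omega^2.
$$

Put $k=\lfloor\tilde a\lambda\rfloor$ and $m=\lfloor\epsilon\lambda\rfloor$, and define

$$
v(z)=e^{\lambda\tilde\Phi(z)}\Big(\frac{1+z}2\Big)^{2m},\qquad v^0(z)=z^k\Big(\frac{1+z}2\Big)^{2m}.
$$

Both sequences vanish at negative lags. For large $n$, the sequence $v^0$ is a probability distribution on $\{0,\ldots,H\}$. Moreover, $v-v^0=z^{k+m}r$, where

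$$
r(\omega)=\big(e^{\lambda\varphi(\omega)-\mathrm ik\omega}-1\big)\cos^{2m}(\omega/2).
$$

Using $\operatorname{Re}\varphi\le0$ and $\cos(\omega/2)\le e^{-\omega^2/8}$,

$$
|r|\le K(|\omega|+\lambda|\omega|^3)\,e^{-m\omega^2/4},\qquad|r'|\le K(1+\lambda^2\omega^4)\,e^{-m\omega^2/8}.
$$

Thus $\langle|r|^2\rangle=O(\lambda^{-3/2})$ and $\langle|r'|^2\rangle=O(\lambda^{-1/2})$. The function $r$ is smooth and periodic. The Cauchy–Schwarz inequality and Parseval's identity give

$$
\Big(\sum_h|v_h-v_h^0|\Big)^2\le\Big(\sum_{j\in\mathbb Z}\frac1{1+j^2/\lambda}\Big)\Big(\langle|r|^2\rangle+\frac{\langle|r'|^2\rangle}{\lambda}\Big)=O(\lambda^{-1}).
$$

Split $v_h=v_h^+-v_h^-$ into positive and negative parts. Then

$$
\sum_hv_h^-\to0,\qquad\sum_{h\le H}v_h^+\to1,\qquad\sum_hv_h^+\to1.\tag{A.7}
$$

*Step 7: Part (b).* On the circle,

$$
|v|^2=n^{-\tilde\chi}\cos^{4m}(\omega/2)\le K_0F\cos^{4m}(\omega/2).
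$$

Hence $I(\beta v)\to0$. Take the first structure to have lag coefficients $\beta v^-$, with $s_i=0$, $\Lambda=0$, $Y_{i0}=0$, and $\mathcal N(0,\sigma^2I)$ errors. For large $n$, Lemma A2(i) supplies a second structure with lag coefficients $\beta v^-+\beta v=\beta v^+$. The two Gaussian laws have the same covariance, and the distance between their means tends to zero. So does their total variation distance. Equation (A.7) gives the stated limits of the effects.

It remains to check (8). The quantity $|\Omega(v^f)'p|^2$ is a partial sum of the squared Fourier coefficients of $p\,\overline{v^f}$. Since $|v^f|^2\le K_0f$, the second structure satisfies

$$
\frac1N\sum_i(p's_i)^2\le\beta^2\overline\kappa\,\langle|v^f|^2|p|^2\rangle\le\beta^2\overline\kappa K_0\,p'\Omega(f)p .\qquad\square
$$

**Proof of Corollary 1:** Here $\nu$ is a unit mass at $\omega_0$. Equation (A.3) gives $a^*$ and $\psi$, and $\mathcal E(0)=\langle\chi\rangle=1-2/P$. By (A.4), $\Psi'(\tau)=a$ is equivalent to $a^*(1-u^2)=a(1+c^2u^2)$. Solving for $u$ and substituting $\tau=4\operatorname{artanh}u$ gives $\mathcal E(a)$.

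The Taylor coefficients of $\Phi$ are $\Phi_0=-\langle\chi\rangle/2$ and $\Phi_j=-\langle\chi\cos j\omega\rangle$. They are bounded by one, and $\Phi_1=\sin(\omega_0)/\pi>0$. For fixed $j$,

$$
g_j=n^{-\langle\chi\rangle/2}\big\{(\lambda\Phi_1)^j/j!+O(\lambda^{j-1})\big\}.
$$

Hence $V_\infty(n^{-\chi})$ has exact order $n^{-\langle\chi\rangle}\lambda^{2H}$. Likewise, $V_\infty(n^{-\chi_\eta})\le Kn^{-\langle\chi_\eta\rangle}\lambda^{2H}$. Now $\chi_\eta=\mathbb 1\{|\omega|>\omega_\eta\}$ with $\omega_\eta-\omega_0=O(\eta)$. If $T\ge\lambda^3$, then $\eta\lambda=O(1)$, so both sides of (A.1) have the same order. $\square$

**Proof of Theorem 4:** For the lower bound, use the filter of Dolph (1946),

$$
v(e^{\mathrm i\omega})=e^{\mathrm iL\omega/2}\,\frac{\mathsf T_L\big(\cos(\omega/2)\cosh\xi\big)}{\cosh(L\xi)},
$$

where $\mathsf T_L$ is the Chebyshev polynomial of degree $L$. This is a real polynomial in $z$ of degree $L$. It satisfies $v(1)=1$ and $|v|\le1$, and $|v|\le1/\cosh(L\xi)$ for $|\omega|>\omega_0$. Thus $I(v)\le K(1+ne^{-2L\xi})$, and Lemma A2(ii) gives

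$$
R_L\ge K^{-1}\min\{1,\,e^{2L\xi}/n\}.\tag{A.8}
$$

For the upper bound, take $Q$ from Lemma A3 with $J=\lfloor T/4\rfloor$. Let $p$ be the real polynomial of degree at most $L$ for which $w=Qp$ has $w_0=\cdots=w_L=1$. It exists because the Toeplitz matrices of $Q$ are positive definite. The sequence $w$ is supported on $[-J,L+J]$, and the lag restriction gives $\sum_{h\ge0}w_h\gamma_h=\theta_L$. Also,

$$
\langle Q|p|^2\rangle=\sum_hp_hw_h=p(1),\qquad\langle F|w|^2\rangle\le K\,p(1),
$$

where the inequality uses $FQ\le2K_0$.

To bound $p(1)$, write $\operatorname{Re}\{e^{-\mathrm iL\omega/2}p(e^{\mathrm i\omega})\}=U(\cos(\omega/2))$. Here $U$ is a polynomial of degree at most $L$ with $U(1)=p(1)$. Put $x_\eta=\cos(\omega_\eta/2)=1/\cosh\xi_\eta$, so that $\xi_\eta\to\xi$. A change of variables and the bound $\chi_\eta\le2Q/n$ give

$$
\int_{-x_\eta}^{x_\eta}U(x)^2\,dx\le\pi\langle\chi_\eta|p|^2\rangle\le\frac{2\pi}{n}\,p(1).
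$$

Expand $U$ in Legendre polynomials on $[-x_\eta,x_\eta]$. By Laplace's integral, the $j$th Legendre polynomial at $\cosh\xi_\eta$ is at most $e^{j\xi_\eta}$. The Cauchy–Schwarz inequality then yields

$$
p(1)^2=U(1)^2\le\frac{(L+1)^2e^{2L\xi_\eta}}{2x_\eta}\cdot\frac{2\pi}{n}\,p(1).
$$

Lemma A1 applies with $H'=L+J$ and $q\ge T/4$. It gives $R_L\le K(L+1)^2e^{2L\xi_\eta}/n$. Together with (A.8), this proves all three statements. $\square$

**Proof of Theorem 5:** The argument follows Lepski (1990). Let $j_0$ be the first index with $\omega_{j_0}\ge\omega_0$, which exists for large $n$. For $j\ge j_0$, we have $F\le\max\{M^2,\sigma^2\}F^{(j)}$. Lemma A1 therefore bounds the risk of $\hat\theta^{(j)}$ by $Kr_j^2$. By Chebyshev's inequality and a union bound, with probability at least $1-K/\lambda$,

$$
|\hat\theta^{(j)}-\theta_H|\le\lambda r_j\qquad\text{for all }j\ge j_0.
$$

On this event $\hat\jmath\le j_0$. Since $r_j$ is nondecreasing in $j$, the selection rule gives $|\hat\theta^{(\hat\jmath)}-\theta_H|\le3\lambda r_{j_0}$.

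Finally, $F^{(j_0)}\le2n^{-\chi'}$ with $\chi'=\mathbb 1\{|\omega|>\omega_{j_0}\}$, and $\omega_{j_0}\to\omega_0$. Lemma A3 and (A.6), applied to $\chi'$ as in Step 3 above, give $r_{j_0}^2\le n^{-\mathcal E(a)+o(1)}$. $\square$

**Proof of Proposition 1:** Set $\gamma=0$ and $s_i=c\,\Omega(f)\hat\Sigma^{-1}\tilde x_i$, where $c^2=\underline\kappa/\langle f\rangle$ and $c>0$. The left side of (7) is $c^2\operatorname{tr}\{\Omega(f)\hat\Sigma^{-1}\}/T\le1$. Also, $E[\hat\Pi]\hat\Sigma=c\,\Omega(f)$. Substitute this into (3) and use $\iota_{tk}'\hat\Sigma\iota_{tk}\le\overline\kappa k$ to obtain the inequality.

In the band case, the last factor in that inequality is positive for each $k$ and tends to $M^2$ by Fejér's theorem. Its infimum over $k$ is therefore positive. The TWFE coefficient inherits the bound as a convex combination of the FD coefficients. $\square$
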